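# Optimal Training Sample Size for Change-Point Detection via Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network can be trained on labelled series to decide whether a new series contains a change in mean. For series of length $n$, the guarantee of Li, Fearnhead, Fryzlewicz and Wang for this approach is informative only when the number $N$ of training series exceeds $n\log^2 n$, however large the changes are. We keep their data model and class of networks, and add a penalty to the empirical risk. The misclassification error is then at most of order
$$\log(n)\Bigl\{e^{-nB^2/20}+\frac{\log(e+NnB^4)}{NnB^4}+\frac1N\Bigr\},$$
where $B$ is the minimal signal-to-noise ratio, which need not be known. The bound does not depend on the depth of the network. Widening the first layer by a constant factor brings the constant $1/20$ arbitrarily close to the optimal value $1/8$. For $B\le n^{-1/4}$, we prove that no rotation-equivariant learning method can improve the order of the second term. This determines, up to universal constants, how much training data such methods need.

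**Keywords:** Classification; Equivariance; Gaussian isoperimetry; Minimax rates; Sample compression; Structural breaks

## 1 Introduction

In many applications of change-point detection, labelled examples of series with and without a change are easier to obtain than a suitable test statistic. Li et al. (2024) proposed to learn the test from such examples by training a neural network. Their main result (Theorem 4.3 in the arXiv version) concerns Gaussian series of length $n$ that have either no change, or one change in mean with signal-to-noise ratio above $B$. Consider networks with $L$ hidden layers, at least $4\lfloor\log_2 n\rfloor$ nodes in the first of them, and $O(n\log n)$ weights per layer. They showed that, with probability $1-\delta$, the empirical risk minimiser based on $N$ series has misclassification error at most
$$2\lfloor\log_2 n\rfloor e^{-nB^2/24}+C\sqrt{\frac{L^2n\log^2(Ln)\log N+\log(1/\delta)}{N}}.\tag{1}$$

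The second term of (1) does not decrease with $B$, and it requires $N$ to grow faster than $n$. Li et al. found in simulations that far fewer series sufficed than their theory suggested. This raises the question we study: how much labelled data is needed to learn to detect a change?

The question has to be posed for methods that are not told what a change looks like, since the CUSUM test needs no training data at all. A standard way to formalise this is to require equivariance under rotations of the input. Gradient descent on a fully connected network with Gaussian initialisation has this property (Ng, 2004; Li, Zhang and Arora, 2021).

Our main result, Theorem 4.3, shows that a penalised empirical risk minimiser over the same class of networks has error at most
$$C\log(n)\Bigl\{e^{-nB^2/20}+\frac{\log(e+NnB^4)}{NnB^4}+\frac{\log(e/\delta)}{N}\Bigr\}.\tag{2}$$
This classifier is equivariant, uses neither $B$ nor $\delta$, and also satisfies (1). Theorem 5.1 gives a matching lower bound for the middle term when $B\le n^{-1/4}$. Over the range specified in Corollary 5.2, the number of series that equivariant methods need to reach error $\alpha$ is therefore of exact order
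$$\frac{\log n}{\alpha\,nB^4}\log\Bigl(\frac{\log n}{\alpha}\Bigr).$$

We know of no earlier improvement of (1). Xu and Fryzlewicz (2026) extend the approach to convolutional networks and other statistics, with an estimation term of the same Vapnik–Chervonenkis (VC) form. Geng and Michailidis (2025) study a different problem, in which the network is fitted to the series under analysis. Lahoti et al. (2024) give lower bounds at constant risk for equivariant learners when a signal lies in one of several orthogonal patches.

The closest rates come from Gaussian mixtures, where the fourth power of the separation is known to govern classification in high dimensions (Giraud and Verzelen, 2019). Even et al. (2024) determine when $k$ balanced, separated components can be clustered. For fixed $\alpha$, our sample size agrees with their threshold at $k\asymp\log n$. Their results do not apply here, because the means follow an arbitrary distribution, with no balance, mutual separation or upper bound on their size.

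Our proofs use several existing ideas. The penalty combines sample compression (Littlestone and Warmuth, 1986) with a margin, as do Laviolette et al. (2005). Bubeck and Sellke (2023) showed that isoperimetry reduces the effective complexity of a class of Lipschitz functions, and we prove a fast-rate version of this principle. The lower bound uses the second moment method (Ingster and Suslina, 2003).

We write $[n]=\{1,\ldots,n\}$ and $y_+=\max(y,0)$. The all-one vector is $\boldsymbol 1_n$, and $\Phi$ is the standard normal distribution function. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. All proofs are in the appendix.

## 2 Neural networks

We use the setting of Li et al. (2024). Let $n\ge2$ and $\sigma_{\boldsymbol b}(\boldsymbol y)=((y_j-b_j)_+)_j$. The class $\mathcal H_{L,\boldsymbol m}$ consists of the classifiers
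$$h(\boldsymbol x)=\mathbb 1\{W_L\sigma_{\boldsymbol b_L}W_{L-1}\cdots W_1\sigma_{\boldsymbol b_1}W_0\boldsymbol x>\lambda\},\qquad \boldsymbol x\in\mathbb R^n,$$
with $L\ge1$ hidden layers of widths $\boldsymbol m=(m_1,\ldots,m_L)$ and $\lambda\ge0$. We allow $\lambda=0$, as Li et al. do when representing the CUSUM test.

For $B>0$, let
$$\Theta(B)=\bigl\{(\tau,\mu_{\rm L},\mu_{\rm R})\in[n-1]\times\mathbb R^2:\ |\mu_{\rm L}-\mu_{\rm R}|\sqrt{\tau(n-\tau)}/n\in\{0\}\cup(B,\infty)\bigr\}.$$
Draw $(\tau,\mu_{\rm L},\mu_{\rm R})$ from an arbitrary prior $\pi_0$ on $\Theta(B)$. Let $\boldsymbol\mu$ have its first $\tau$ entries equal to $\mu_{\rm L}$ and the others equal to $\mu_{\rm R}$, and set
$$\boldsymbol X\sim N_n(\boldsymbol\mu,I_n),\qquad Y=\mathbb 1\{\mu_{\rm L}\ne\mu_{\rm R}\}.\tag{3}$$
The training data $\mathcal D=(\boldsymbol X_i,Y_i)_{i\in[N]}$ are independent copies of $(\boldsymbol X,Y)$. The risk and the empirical risk are
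$$R(h)=\mathbb P(h(\boldsymbol X)\ne Y\mid\mathcal D),\qquad L_N(h)=\frac1N\sum_{i=1}^N\mathbb 1\{h(\boldsymbol X_i)\neq Y_i\}.$$

The next lemma explains why we introduce a penalty. No guarantee that covers every minimiser of $L_N$ can be useful when $N<n$.

**Lemma 2.1.** *Let $N<n$. For any $B$, $L$ and $\boldsymbol m$, there is a prior on $\Theta(B)$ under which, almost surely, some $h\in\mathcal H_{L,\boldsymbol m}$ has $L_N(h)=0$ and $R(h)=1/2$.*

## 3 Sums of training series can serve as hidden nodes

### 3.1 Geometry of a change in mean

Let $\Pi$ be the orthogonal projection onto $E=\boldsymbol 1_n^\perp$, and put $d=n-1$ and $\rho=\sqrt nB$. The CUSUM vector $\boldsymbol v_\tau$ is the projection under $\Pi$ of the indicator vector of $[\tau]$, scaled to unit length. Write $\mathcal V=\{\pm\boldsymbol v_\tau:\tau\in[n-1]\}$. Under (3), the centred series is
$$\boldsymbol Z:=\Pi\boldsymbol X=\boldsymbol\theta+\boldsymbol\xi,$$
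where $\boldsymbol\xi$ is standard Gaussian in $E$ and independent of the parameters. If $Y=0$, then $\boldsymbol\theta=0$. If $Y=1$, then $\boldsymbol\theta=a\boldsymbol v$ with $a>\rho$ and $\boldsymbol v\in\mathcal V$. For the $i$th training series we write $\boldsymbol Z_i,\boldsymbol\theta_i,\boldsymbol\xi_i$ and $a_i$.

The following lemma is a form of the logarithmic time change of Darling and Erdős (1956).

**Lemma 3.1.** *For $\tau\le\tau'$, we have $\boldsymbol v_\tau^\top\boldsymbol v_{\tau'}=\sqrt{\tau(n-\tau')/\{\tau'(n-\tau)\}}$. For every integer $k\ge1$, the set $\mathcal V$ can be partitioned into at most $2k$ cells such that any $\boldsymbol v,\boldsymbol v'$ in the same cell satisfy*
$$\boldsymbol v^\top\boldsymbol v'\ge(n-1)^{-1/k}\qquad\text{and}\qquad\|\boldsymbol v-\boldsymbol v'\|^2\le 2\log(n)/k.$$
*If $k\ge2\lfloor\log_2n\rfloor$, then $(n-1)^{-1/k}\ge6^{-1/4}$.*

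A sum of training series from one cell is thus correlated with every signal in that cell, and can be used as the weight vector of a hidden node. The cells are used only in the analysis, and the method does not know them.

### 3.2 A penalty for the empirical risk

Fix $\varepsilon\in(0,1)$ and an even integer $K$ with $4\lfloor\log_2n\rfloor\le K\le m_1$. Put
$$\gamma=\varepsilon/100,\qquad \kappa=(n-1)^{-2/K}\ge 6^{-1/4}.$$
For $x>0$ and $\boldsymbol z\in E$, let
$$r(x)=(x+\sqrt{nx})^{1/2},\qquad\nu(\boldsymbol z)=(\|\boldsymbol z\|^2-d)_+^{1/2}.$$
The quantity $\nu(\boldsymbol z)$ estimates the norm of the mean of $\boldsymbol z$. For $s\in[N]$, define
$$\ell_s=\log(eN/s),\qquad t_s=s\ell_s,\qquad\lambda_s=\sqrt{2\ell_s},\qquad\psi_s(\boldsymbol z)=\nu(\boldsymbol z)+r(t_s).$$

A *selection of order $s$* is a tuple $\mathbf S=(S_1,\ldots,S_K)$ of subsets of $[N]$, each of size $s$. The subsets may overlap. With $\boldsymbol w_S=s^{-1/2}\sum_{i\in S}\boldsymbol Z_i$, the selection defines the classifier
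$$h_{\mathbf S}(\boldsymbol x)=\mathbb 1\Bigl\{\sum_{j=1}^K\bigl(\boldsymbol w_{S_j}^\top\boldsymbol x-\lambda_s\|\boldsymbol w_{S_j}\|\bigr)_+>0\Bigr\}.$$
This belongs to $\mathcal H_{L,\boldsymbol m}$, because the non-negative sum can be passed unchanged through one node of each later layer.

We say that $\mathbf S$ *clears* a training series with $Y_i=1$ if, for some $j\in[K]$,
$$\boldsymbol w_{S_j}^\top\boldsymbol Z_i>\lambda_s\|\boldsymbol w_{S_j}\|+\frac{\gamma}{\sqrt s}\,\psi_s(\boldsymbol w_{S_j})\,\psi_s(\boldsymbol Z_i).\tag{4}$$
In words, the change is detected with a margin that scales with the estimated signal in both the node and the series. Let $M(\mathbf S)$ count the series with $Y_i=h_{\mathbf S}(\boldsymbol X_i)=1$ that are not cleared.

Let $V=d_{\rm VC}\log(eN)$, where $d_{\rm VC}$ is any upper bound on the VC dimension of $\mathcal H_{L,\boldsymbol m}$. For networks with $W$ weights, one may take $d_{\rm VC}=O(LW\log W)$ (Bartlett et al., 2019). Define
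$$\operatorname{pen}(h)=\frac1N\min\Bigl[V,\ \min_{\mathbf S:\,h_{\mathbf S}=h}\{M(\mathbf S)+Ks\}\Bigr].$$
The inner minimum runs over selections of all orders $s\in[N]$, and is infinite if none represents $h$. Our classifier is
$$\hat h\in\operatorname*{arg\,min}_{h\in\mathcal H_{L,\boldsymbol m}}\{L_N(h)+\operatorname{pen}(h)\}.\tag{5}$$
The criterion takes finitely many values, so a minimiser exists. Our bounds hold for any measurable choice of minimiser.

## 4 Generalisation error of the penalised classifier

We reach the main theorem through two lemmas, both stated for model (3) with an arbitrary prior. The first shows that the criterion in (5) controls the risk.

**Lemma 4.1.** *For $x\ge1$, with probability at least $1-Ce^{-x}$, every $h\in\mathcal H_{L,\boldsymbol m}$ satisfies*
$$R(h)\le C\varepsilon^{-2}\{L_N(h)+\operatorname{pen}(h)\}+CKx/N.$$

There are up to $e^{Ks\ell_s}$ selections of order $s$, so the usual compression argument would require $Ks\ell_s$ in the penalty instead of $Ks$. The margin removes this logarithm, which is needed for a sharp rate. Noise helps a series across the margin only with probability exponentially small in $\ell_s$. The scaling by $\psi_s$ lets us discretise the change locations even though the changes may be arbitrarily large.

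The second lemma shows that the criterion can be made small.

**Lemma 4.2.** *Let $x\ge1$, and suppose that $s\in[N]$ satisfies*
$$\ell_s\le(1-\varepsilon)\kappa^2nB^2/8,\qquad s\ge\frac{\ell_s}{\gamma^4nB^4},\qquad s\ge\frac{x}{\gamma^2}.\tag{6}$$
*With probability at least $1-7e^{-x}$, some selection $\mathbf S$ has $L_N(h_{\mathbf S})+\operatorname{pen}(h_{\mathbf S})\le5Ks/N$.*

Combining the lemmas gives our main result.

**Theorem 4.3.** *Let $L\ge1$ and $m_1\ge4\lfloor\log_2n\rfloor$. Let $\hat h$ be defined by (5), and let $\delta\in(0,1)$.*

*(a) For any $B>0$ and any prior on $\Theta(B)$, with probability at least $1-\delta$,*
$$R(\hat h)\le\frac{CK}{\varepsilon^{6}}\Bigl\{e^{-(1-\varepsilon)\kappa^2nB^2/8}+\frac{\log(e+NnB^4)}{NnB^4}+\frac{\log(e/\delta)}N\Bigr\}.\tag{7}$$
*In particular, for $K=4\lfloor\log_2n\rfloor$ and $\varepsilon=1/50$, the risk is bounded by (2).*

*(b) For any distribution of $(\boldsymbol X,Y)$, with probability at least $1-\delta$,*
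$$R(\hat h)\le\inf_{h\in\mathcal H_{L,\boldsymbol m}}R(h)+C\sqrt{\{V+\log(1/\delta)\}/N}.$$

Part (b) is the oracle inequality from which Li et al. (2024) derive (1), as well as their bounds for dependent and heavy-tailed noise. With the above choice of $d_{\rm VC}$, the penalised classifier keeps all of those guarantees, up to the value of $C$.

Part (a) improves both terms of (1). When $nB^2\ge1$, the middle term of (2) is at most $Cn\log(n)\log(e+N/n)/N$. Even at the weakest signals, it is thus of no larger order than the *square* of the estimation term in (1), and it decreases further as $B$ grows. It does not involve the depth or the later widths.

For a fixed target error, (1) requires $N$ of order $L^2n\log^2(Ln)\log(Ln)$ at every signal strength. The sample sizes required by (2) are as follows. The first row is the scale of the simulations in Li et al. (2024).

| Signal strength | Sufficient order of $N$ |
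|---|---|
| $nB^2\asymp\log n$ | $n\log\log(n)/\log n$ |
| $B=n^{-\beta}$, $1/4<\beta<1/2$ | $n^{4\beta-1}\log(n)\log\log n$ |
| $B=n^{-1/4}$ | $\log(n)\log\log n$ |
| $B=n^{-\beta}$, $\beta<1/4$ | $\log n$ |

At the smallest permitted width, the exponent improves from $1/24$ to $1/20$. If $K\ge4\varepsilon^{-1}\log n$, then $\kappa^2\ge1-\varepsilon$, and the exponent in (7) is at least $(1-\varepsilon)^2/8$. No method can exceed $1/8$. Indeed, the prior with equal mass on the means $0$ and $a\boldsymbol v_1$ has Bayes risk $\Phi(-a/2)$, and $a$ can be arbitrarily close to $\sqrt nB$.

## 5 Optimality of the training sample size

We describe a possibly randomised learner by the probability $\phi(\mathcal D,\boldsymbol x)$ that it declares a change in $\boldsymbol x$ after training on $\mathcal D$. The learner is *equivariant* if
$$\phi(Q\mathcal D,Q\boldsymbol x)=\phi(\mathcal D,\boldsymbol x)$$
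for every orthogonal $Q$ with $Q\boldsymbol 1_n=\boldsymbol 1_n$, where $Q\mathcal D=(Q\boldsymbol X_i,Y_i)_{i\in[N]}$. Such a learner may centre the data and may know $B$ and the noise level. It need not output a neural network.

Both the class $\mathcal H_{L,\boldsymbol m}$ and the criterion in (5) respect these rotations. To break ties equivariantly, draw $Q$ uniformly at random, compute a minimiser $h$ for $Q\mathcal D$, and return $\boldsymbol x\mapsto h(Q\boldsymbol x)$. This is again a minimiser for $\mathcal D$, so the following bound applies to $\hat h$.

**Theorem 5.1.** *Let $n\ge4$, $N\ge1$ and $0<B\le n^{-1/4}$. There is a prior on $\Theta(B)$ under which every equivariant learner has expected risk at least*
$$c\min\Bigl\{1,\ \frac{\log(n)\log(e+NnB^4)}{NnB^4}\Bigr\}.$$

Let $N^*(\alpha)$ be the smallest $N$ for which some equivariant learner has expected risk at most $\alpha$ under every prior on $\Theta(B)$.

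**Corollary 5.2.** *There are universal constants $\alpha_0,C_0>0$ such that, if $n\ge4$, $0<\alpha\le\alpha_0$ and $20\log(C_0\alpha^{-1}\log n)\le nB^2\le\sqrt n$, then*
$$N^*(\alpha)\asymp\frac{\log n}{\alpha\,nB^4}\log\Bigl(\frac{\log n}\alpha\Bigr).$$
*This order is attained by $\hat h$ with $K=4\lfloor\log_2n\rfloor$ and $\varepsilon=1/50$.*

In particular, the first three rows of the table are optimal for any sufficiently small fixed error.

Some upper restriction on $B$ is necessary in Theorem 5.1. The chi-squared test $\mathbb 1\{\nu(\Pi\boldsymbol X)>\rho/2\}$ is equivariant and uses no training data. By Lemma A.1(a), its error is at most $2e^{-c\min(nB^2,\,nB^4)}$, which vanishes as $nB^4\to\infty$.

## 6 Discussion

The training cost in (1) reflects the number of weights in the network. With a suitable penalty, the cost is governed instead by the signal strength and by the roughly $\log n$ distinguishable change locations. For $B\le n^{-1/4}$, this cost can be lowered further only by giving up equivariance, for example by building the time ordering into the architecture.

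Our results have several limitations. As in Li et al. (2024), they concern an exact minimiser, and we do not give an efficient algorithm for computing it. Theorem 4.3(a) uses the unit-variance Gaussian noise of model (3), and outside that model we prove only part (b). The lower bound does not cover non-equivariant procedures such as Adam or min–max rescaling. We have not determined the optimal rate for $B>n^{-1/4}$, or the best exponent at width exactly $4\lfloor\log_2n\rfloor$. The constants are not optimised.

It would be interesting to know whether a polynomial-time method attains Corollary 5.2. The computational barrier for clustering found by Even et al. (2024) suggests that a further logarithmic factor may be needed.

## A Proofs

We use the following published results.

**(F1) Gaussian inequalities** (Ledoux, 2001, Chapter 2; Vershynin, 2018, Theorem 7.3.1). Let $\boldsymbol\xi\sim N_d(0,I_d)$ and $y\ge0$. Then $\Phi(-y)\le\frac12e^{-y^2/2}$ and $\mathbb P(\|\boldsymbol\xi\|>\sqrt d+y)\le e^{-y^2/2}$. If $f$ is 1-Lipschitz and $\mathbb P(f(\boldsymbol\xi)\le\lambda)=\Phi(z)$, then $\mathbb P(f(\boldsymbol\xi)\le\lambda+y)\ge\Phi(z+y)$. A $d\times d$ matrix of independent standard normal entries has expected operator norm at most $2\sqrt d$.

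**(F2) Non-central chi-squared tails** (Birgé, 2001, Lemma 8.1). Let $\boldsymbol z\sim N_d(\boldsymbol\theta,I_d)$ and $x>0$. With probability at least $1-2e^{-x}$,
$$-2\sqrt{(d+2\|\boldsymbol\theta\|^2)x}\le\|\boldsymbol z\|^2-d-\|\boldsymbol\theta\|^2\le2\sqrt{(d+2\|\boldsymbol\theta\|^2)x}+2x.$$

**(F3) VC inequalities** (Boucheron et al., 2005, Section 3 and Theorem 5.1, with Sauer's lemma). For any distribution and $x\ge1$, with probability at least $1-2e^{-x}$, all $h\in\mathcal H_{L,\boldsymbol m}$ satisfy
$$|R(h)-L_N(h)|\le C\sqrt{(V+x)/N},\qquad R(h)\le2L_N(h)+C(V+x)/N.$$

**(F4) The Bakry–Émery criterion and Herbst's argument** (Anderson et al., 2010, Sections 2.3 and 4.4 and Appendix F). Suppose that a probability measure $e^{-U}\,\mathrm{dvol}$ on a compact connected Riemannian manifold satisfies $\mathrm{Ric}+\mathrm{Hess}\,U\ge\varkappa>0$. Then $\mathbb Ee^{\beta(f-\mathbb Ef)}\le e^{\beta^2/(2\varkappa)}$ for all 1-Lipschitz $f$ and real $\beta$. The group $SO(d)$ with the Hilbert–Schmidt metric has $\mathrm{Ric}=(d-2)/4$.

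We also use the elementary bounds $\binom Ns\le e^{t_s}$, $N\le e^{t_s}$, $t_s\ge s$ and $\log(2n)\le\frac32\sqrt n$. For $|S|=s$, write $\boldsymbol w_S=\boldsymbol\theta_S+\boldsymbol\xi_S$, where $\boldsymbol\theta_S=s^{-1/2}\sum_{i\in S}\boldsymbol\theta_i$ and $\boldsymbol\xi_S$ is standard Gaussian in $E$. Almost surely $\boldsymbol w_S\neq0$ for all $S$. Finally, let
$$D(\mathbf S)=NL_N(h_{\mathbf S})+M(\mathbf S).$$
This is the number of false alarms plus the number of series with a change that are not cleared.

### A.1 The proof of Lemma 2.1

Let $\boldsymbol\mu$ equal $0$ or $2\rho\boldsymbol v_1$, each with probability $1/2$. Almost surely, $\boldsymbol X_1,\ldots,\boldsymbol X_N,\boldsymbol v_1$ are linearly independent. Choose $\boldsymbol w$ with $\boldsymbol w^\top\boldsymbol X_i=Y_i$ for all $i$ and $\boldsymbol w^\top\boldsymbol v_1=0$. The network $h(\boldsymbol x)=\mathbb 1\{(\boldsymbol w^\top\boldsymbol x)_+>1/2\}$ has $L_N(h)=0$. Given $\mathcal D$, the variable $\boldsymbol w^\top\boldsymbol X$ is independent of $Y$, so $R(h)=1/2$. ∎

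### A.2 The proof of Lemma 3.1

For $\tau\le\tau'$, the centred indicator vectors of $[\tau]$ and $[\tau']$ have inner product $\tau(n-\tau')/n$. Normalising gives the first formula. Equivalently,
$$\boldsymbol v_\tau^\top\boldsymbol v_{\tau'}=e^{-|\omega_\tau-\omega_{\tau'}|},\qquad\omega_\tau=\tfrac12\log\{\tau/(n-\tau)\}.$$
The $\omega_\tau$ lie in an interval of length $\log(n-1)$. Split it into $k$ equal parts, and treat the two signs separately. This gives the inner product bound, and the distance bound follows from $1-e^{-y}\le y$.

For the last claim, let $q=\lfloor\log_2n\rfloor$. Then $n-1\le2^{q+1}-2\le6^{q/2}$. The second inequality is checked directly for $q\le3$, and follows from $(3/2)^q\ge4$ for $q\ge4$. ∎

### A.3 Auxiliary lemmas

**Lemma A.1.** *(a) If $\boldsymbol z\sim N_d(\boldsymbol\theta,I_d)$ and $x>0$, then $\mathbb P\{|\nu(\boldsymbol z)-\|\boldsymbol\theta\||>4r(x)\}\le2e^{-x}$.*

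*(b) Fix $s\in[N]$. With probability at least $1-4e^{-2t_s}$,*
$$\|\boldsymbol\theta\|/7\le\psi_s(\boldsymbol z)\le\|\boldsymbol\theta\|+8r(t_s)$$
*for all pairs $(\boldsymbol z,\boldsymbol\theta)$ of the form $(\boldsymbol Z_i,\boldsymbol\theta_i)$ with $i\in[N]$, or $(\boldsymbol w_S,\boldsymbol\theta_S)$ with $|S|=s$.*

*Proof.* On the event in (F2), writing $\nu=\nu(\boldsymbol z)$, we have
$$\nu^2\le(\|\boldsymbol\theta\|+\sqrt{2x})^2+2\sqrt{dx},\qquad\|\boldsymbol\theta\|^2\le2\sqrt{2x}\|\boldsymbol\theta\|+\nu^2+2\sqrt{dx}.$$
Hence $|\nu-\|\boldsymbol\theta\||\le2\sqrt{2x}+\sqrt2(dx)^{1/4}\le4r(x)$. For (b), condition on the parameters and apply (a) with $x=3t_s$ to each of the at most $2e^{t_s}$ pairs. Then use $4r(3t_s)\le4\sqrt3\,r(t_s)\le7r(t_s)$. ∎

**Lemma A.2.** *Let $f$ be 1-Lipschitz, $\boldsymbol\xi$ standard Gaussian, $\lambda\in\mathbb R$ and $g>0$. Put $b=\max(1,g^2/8)$ and $q=\mathbb P(f(\boldsymbol\xi)\le\lambda)$. Then*
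$$\mathbb E\exp\bigl(-b\,\mathbb 1\{f(\boldsymbol\xi)\le\lambda+g\}\bigr)\le e^{-bq/2}.$$

*Proof.* The cases $q\in\{0,1\}$ are immediate, so let $q=\Phi(z)$. We first show that
$$1-\Phi(z+g)\le e^{-bq}.\tag{8}$$
If $b=1$, the left side is at most $1-q\le e^{-q}$. Suppose that $b=g^2/8$. If $z\ge-g/2$, the left side is at most $\Phi(-g/2)\le e^{-b}$. If $z<-g/2$, log-concavity of $\Phi$ gives
$$\frac{\Phi(z+g)}{\Phi(z)}\ge\frac{\Phi(g/2)}{\Phi(-g/2)}\ge e^b\ge b,$$
so the left side of (8) is at most $1-bq$. This proves (8).

By (F1) and (8), the expectation in the lemma is at most $e^{-b}+(1-e^{-b})e^{-bq}$. This expression is log-convex in $q$ and equals $1$ at $q=0$. It therefore suffices to bound it by $e^{-b/2}$ at $q=1$. With $y=e^{-b/2}\le e^{-1/2}$, that bound follows from
$$y-(2y^2-y^4)=y(1-y)(1-y-y^2)\ge0.\qquad∎$$

**Lemma A.3.** *Let $(Y_i,\Gamma_i,a_i)$, $i\in[N]$, be independent copies of $(Y,\Gamma,a)\in\{0,1\}\times[J]\times(0,\infty)$, and let $x>0$. With probability at least $1-e^{-x}$, every $q:[J]\times(0,\infty)\to[0,1]$ that is non-increasing in its second argument satisfies*
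$$N\,\mathbb E\{Yq(\Gamma,a)\}\le4\sum_{i=1}^NY_iq(\Gamma_i,a_i)+12J+4x.$$

*Proof.* Using conditional quantile functions, realise each triple as a function of a uniform variable $U_i$ on $[0,1]$. Do this so that, for each $j$, the event $\{Y_i=1,\Gamma_i=j\}$ corresponds to an interval $I_j$ on which $a_i$ is non-decreasing in $U_i$. For $A\subseteq[0,1]$, let $|A|$ be its Lebesgue measure and $\#A$ the number of $U_i$ in $A$.

Let $\boldsymbol k$ be a vector of non-negative integers with $8k_j/N\le|I_j|$ for all $j$, and put $|\boldsymbol k|=\sum_jk_j$. Let $A_{\boldsymbol k}$ be the union of the open initial segments of the $I_j$ with lengths $8k_j/N$. Since $1-e^{-1}\ge1/2$, we have $\mathbb Ee^{-\#A_{\boldsymbol k}}\le e^{-4|\boldsymbol k|}$. By Markov's inequality,
$$\mathbb P\bigl(\exists\boldsymbol k:\ \#A_{\boldsymbol k}<2|\boldsymbol k|-J-x\bigr)\le e^{-J-x}(1-e^{-2})^{-J}\le e^{-x}.$$

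Any union $A$ of initial segments of the $I_j$ contains some $A_{\boldsymbol k}$ with $N|A|\le8|\boldsymbol k|+8J$. Outside the exceptional event, this gives $N|A|\le4\#A+12J+4x$. Each level set $\{Yq>y\}$ is such a union, and integrating over $y\in(0,1)$ completes the proof. ∎

### A.4 The proof of Lemma 4.1

Classifiers with $\operatorname{pen}(h)=V/N$ are covered by (F3). Every other classifier equals $h_{\mathbf S}$ for a selection with $N\{L_N(h)+\operatorname{pen}(h)\}=D(\mathbf S)+Ks$. By a union bound over $s$, it suffices to prove the following for each fixed $s$: with probability at least $1-Ce^{-x-s}$, all selections of order $s$ satisfy
$$NR(h_{\mathbf S})\le8D(\mathbf S)+CKs/\gamma^2+CKx.\tag{9}$$
We drop the subscript $s$. There are at most $e^{Kt}$ selections of order $s$. For each, let $I=\bigcup_jS_j$, so that $|I|\le Ks$.

Suppose first that $t\le x$. Given the observations indexed by $I$, the number $\mathcal E$ of errors on the other observations is binomial. Hence
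$$\mathbb E\exp\{(N-|I|)R(h_{\mathbf S})/2-\mathcal E\}\le1.$$
By Markov's inequality and a union bound, with probability at least $1-e^{-x-s}$, all selections satisfy
$$NR(h_{\mathbf S})\le2D(\mathbf S)+2(Kt+x+s)+Ks.$$
This implies (9). From now on suppose that $t>x$, so that $e^{-2t}\le e^{-x-s}$.

*Step 1: discretising the change locations.* By a Gaussian union bound, with probability at least $1-e^{-2t}$, all $|S|=s$ and $\boldsymbol v,\boldsymbol v'\in\mathcal V$ satisfy
$$\boldsymbol\xi_S^\top(\boldsymbol v-\boldsymbol v')\le\sqrt{6t+4\log(2n)}\,\|\boldsymbol v-\boldsymbol v'\|\le3r(t)\|\boldsymbol v-\boldsymbol v'\|.$$
Let $\Omega$ be the intersection of this event with that of Lemma A.1(b). On $\Omega$,
$$\boldsymbol w_S^\top(\boldsymbol v-\boldsymbol v')\le10\psi(\boldsymbol w_S)\|\boldsymbol v-\boldsymbol v'\|,\qquad\|\boldsymbol\theta_i\|\le7\psi(\boldsymbol Z_i).\tag{10}$$

By Lemma 3.1 and $\log n\le K$, there is a deterministic partition of $\mathcal V$ into $J\le CKs/\gamma^2$ cells of diameter at most $\gamma/(140\sqrt s)$. When $Y_i=1$, let $\Gamma_i$ be the cell containing $\boldsymbol\theta_i/a_i$. When $Y_i=0$, assign fixed arbitrary values to $(\Gamma_i,a_i)$. For a given selection, write $\boldsymbol w_j=\boldsymbol w_{S_j}$ and $\bar{\boldsymbol w}_j=\boldsymbol w_j/\|\boldsymbol w_j\|$, and define
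$$g_j(\Gamma)=\min_{\boldsymbol v\in\Gamma}\bar{\boldsymbol w}_j^\top\boldsymbol v,\qquad f(\Gamma,a,\boldsymbol z)=\max_{j\in[K]}\{a\,g_j(\Gamma)_++\bar{\boldsymbol w}_j^\top\boldsymbol z\}.$$
The function $f$ is 1-Lipschitz in $\boldsymbol z$ and non-decreasing in $a$.

On $\Omega$, inequality (10) gives, whenever $Y_i=1$,
$$\boldsymbol w_j^\top\boldsymbol\theta_i\le\|\boldsymbol w_j\|a_ig_j(\Gamma_i)+\frac{\gamma}{2\sqrt s}\psi(\boldsymbol w_j)\psi(\boldsymbol Z_i).$$
Since $\|\boldsymbol w_j\|\le\nu(\boldsymbol w_j)+\sqrt n$, $r(t)\ge\sqrt t$ and $r(t)^2\ge\sqrt{nt}$, we also have
$$\psi(\boldsymbol w_j)\psi(\boldsymbol Z_i)\ge\{\nu(\boldsymbol w_j)+r(t)\}r(t)\ge\sqrt t\,\|\boldsymbol w_j\|.$$
Thus (4) implies $f(\Gamma_i,a_i,\boldsymbol\xi_i)>\lambda+\gamma\sqrt\ell/2$. Put
$$H_i=\mathbb 1\{f(\Gamma_i,a_i,\boldsymbol\xi_i)\le\lambda+\gamma\sqrt\ell/2\}.$$
We conclude that, on $\Omega$, every selection satisfies
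$$\sum_{i=1}^NY_iH_i\le D(\mathbf S).\tag{11}$$

*Step 2: averaging over the noise.* Let $q(\Gamma,a)$ be the standard Gaussian measure of $\{\boldsymbol z:f(\Gamma,a,\boldsymbol z)\le\lambda\}$, and let $b=\max(1,\gamma^2\ell/32)$. Fix a selection, and condition on all the parameters and on $(\boldsymbol\xi_i)_{i\in I}$, but not on $\Omega$. Then $f$ is fixed and the remaining noise vectors are independent standard Gaussians. Lemma A.2 gives
$$\mathbb E\exp\Bigl[b\sum_{i\notin I}Y_i\{q(\Gamma_i,a_i)/2-H_i\}\Bigr]\le1.$$
By Markov's inequality and a union bound, with probability at least $1-e^{-2t}$, every selection satisfies
$$\sum_{i=1}^NY_iq(\Gamma_i,a_i)\le2\sum_{i=1}^NY_iH_i+\frac{2(K+2)t}b+Ks\le2\sum_{i=1}^NY_iH_i+\frac{CKs}{\gamma^2}.\tag{12}$$
The last step uses $t/b\le32s/\gamma^2$.

*Step 3: averaging over the prior.* Each function $q$ is non-increasing in $a$, and Lemma A.3 is uniform over such functions. With probability at least $1-e^{-x-s}$, every selection therefore satisfies
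$$N\,\mathbb E\{Yq(\Gamma,a)\mid\mathcal D\}\le4\sum_{i=1}^NY_iq(\Gamma_i,a_i)+12J+4(x+s),\tag{13}$$
where $(Y,\Gamma,a)$ refers to the test series.

Given $\mathcal D$, the test noise satisfies $\max_j\bar{\boldsymbol w}_j^\top\boldsymbol\xi\le\lambda$ except with probability at most $Ke^{-\ell}\le Ks/N$. Suppose that this inequality holds. If $Y=0$, there is no false alarm. If $Y=1$ and $f(\Gamma,a,\boldsymbol\xi)>\lambda$, then an index $j$ attaining the maximum in $f$ has $g_j(\Gamma)>0$. Hence $\bar{\boldsymbol w}_j^\top\boldsymbol Z\ge f(\Gamma,a,\boldsymbol\xi)>\lambda$, and the change is detected. It follows that
$$R(h_{\mathbf S})\le\mathbb E\{Yq(\Gamma,a)\mid\mathcal D\}+Ks/N.$$
Together with (11), (12) and (13), this proves (9). ∎

### A.5 The proof of Lemma 4.2

Drop the subscript $s$ and put $A=\sqrt s\rho$. Since $\ell\ge1$ and $nB^4=\rho^4/n$, the conditions (6) imply
$$t\le A^2/8,\qquad\sqrt{n\ell}\le\gamma^2A\rho,\qquad\sqrt n\le\sqrt{nt}\le\gamma^2A^2,\qquad x\le\gamma^2A^2/8.$$
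Consequently,
$$8r(t)\le3A,\qquad2\{x+2\log(2n)\}\le9\gamma^2A^2.$$
The first condition in (6) also gives $2\lambda\le(1-\varepsilon/2)\kappa\rho$.

Use Lemma 3.1 with $k=K/2$ to partition $\mathcal V$ into at most $K$ cells, within which inner products are at least $\kappa$. Call a cell *heavy* if it contains the directions of at least $s$ training series with a change. There are at most $2n$ heavy cells. If cell $j$ is heavy, let $S_j$ consist of the first $s$ such indices. For every other $j\in[K]$, let $S_j=[s]$. This selection depends only on the parameters.

By (F1), Lemma A.1(b) and $t\ge x$, there is an event of probability at least $1-6e^{-x}$ on which
$$\boldsymbol\xi_{S_j}^\top\boldsymbol v\ge-3\gamma A,\qquad\|\boldsymbol\xi_{S_j}\|\le\sqrt n+3\gamma A,$$
$$\psi(\boldsymbol w_{S_j})\le\|\boldsymbol\theta_{S_j}\|+3A,\qquad\psi(\boldsymbol Z_i)\le\|\boldsymbol\theta_i\|+3A$$
for all heavy $j$, all $\boldsymbol v\in\mathcal V$ and all $i$.

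Fix a heavy cell $j$ and a series $i$ whose direction lies in it. Write $\boldsymbol w=\boldsymbol w_{S_j}$ and $G=s^{-1/2}\sum_{i'\in S_j}a_{i'}$. Then $G\ge A$, $\|\boldsymbol\theta_{S_j}\|\le G$ and $\boldsymbol\theta_{S_j}^\top\boldsymbol\theta_i\ge\kappa Ga_i$. On the above event, using $a_i>\rho$, we obtain
$$\begin{aligned}
\boldsymbol w^\top\boldsymbol\theta_i&\ge(\kappa-3\gamma)Ga_i,\\
2\lambda\|\boldsymbol w\|&\le2\lambda(G+3\gamma A)+3\gamma^2A\rho\le\{(1-\varepsilon/2)\kappa+4\gamma\}Ga_i,\\
\gamma s^{-1/2}\psi(\boldsymbol w)\psi(\boldsymbol Z_i)&\le4\gamma G(a_i+3\rho)\le16\gamma Ga_i.
\end{aligned}$$
As $\kappa>0.6$, we have $\varepsilon\kappa/2>23\gamma$. Therefore
$$\boldsymbol w^\top\boldsymbol\theta_i>2\lambda\|\boldsymbol w\|+\gamma s^{-1/2}\psi(\boldsymbol w)\psi(\boldsymbol Z_i),$$
and series $i$ is cleared unless $\boldsymbol w^\top\boldsymbol\xi_i<-\lambda\|\boldsymbol w\|$.

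Let $I=\bigcup_jS_j$. Call $i\notin I$ *exceptional* if it is a false alarm, or if its direction lies in a heavy cell $j$ and $\boldsymbol w_{S_j}^\top\boldsymbol\xi_i<-\lambda\|\boldsymbol w_{S_j}\|$. Given the parameters and $(\boldsymbol\xi_i)_{i\in I}$, these events are independent, each with probability at most $Ke^{-\ell}=Ks/(eN)$. Their number $\mathcal E$ satisfies $\mathbb Ee^{\mathcal E}\le e^{Ks}$. Hence $\mathcal E\le Ks+x$ with probability at least $1-e^{-x}$.

On the intersection of the two events, every index counted by $D(\mathbf S)$ lies in $I$, belongs to a cell that is not heavy, or is exceptional. Thus $D(\mathbf S)\le3Ks+x\le4Ks$. The result follows from $N\{L_N(h_{\mathbf S})+\operatorname{pen}(h_{\mathbf S})\}\le D(\mathbf S)+Ks$. ∎

### A.6 The proof of Theorem 4.3

(a) Let $\bar N=NnB^4$. Take $x=\log(C_1/\delta)$, with the universal constant $C_1\ge e$ large enough that the failure probabilities in Lemmas 4.1 and 4.2 sum to at most $\delta$. Put
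$$s_0=\max\Bigl\{eNe^{-(1-\varepsilon)\kappa^2nB^2/8},\ \frac{2\log(e+\bar N)}{\gamma^4nB^4},\ \frac x{\gamma^2}\Bigr\}.$$
It suffices to show that $R(\hat h)\le C\varepsilon^{-2}Ks_0/N$. This is trivial if $s_0>N$.

Otherwise let $s=\lceil s_0\rceil\le\min(N,2s_0)$. The first and third conditions in (6) hold by construction. Since $s\ge1/(nB^4)$, we have $\ell_s\le\log(e\bar N)\le2\log(e+\bar N)$, which gives the second. By Lemma 4.2 and the definition of $\hat h$,
$$L_N(\hat h)+\operatorname{pen}(\hat h)\le10Ks_0/N.$$
Lemma 4.1 now yields (7). For $\varepsilon=1/50$, we have $(1-\varepsilon)\kappa^2/8\ge0.98/(8\sqrt6)>1/20$, which gives (2).

(b) Since $0\le\operatorname{pen}\le V/N$, we have $L_N(\hat h)\le\min_hL_N(h)+V/N$. If $V\le N$, apply the first inequality in (F3) and use $V/N\le\sqrt{V/N}$. If $V>N$, the claim is trivial. ∎

### A.7 The proof of Theorem 5.1

We first bound what can be inferred about an unknown rotation.

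**Lemma A.4.** *Let $d\ge3$, and let $F$ be a $d\times d$ matrix with $\|F\|\le(d-2)/8$. Let $Q,Q'$ be independent, each with density proportional to $\exp\{\operatorname{tr}(F^\top Q)\}$ with respect to Haar measure on $SO(d)$. Put $\bar Q=\mathbb EQ$. Then $\|\bar Q\|\le2\|F\|/(d-1)$. Moreover, for unit vectors $\boldsymbol u,\boldsymbol u'$ and $\beta>0$,*
$$\mathbb E\exp(\beta\boldsymbol u^\top Q^\top Q'\boldsymbol u')\le\exp\Bigl(\beta\boldsymbol u^\top\bar Q^\top\bar Q\boldsymbol u'+\frac{8\beta^2}{d-2}\Bigr).$$

*Proof.* Let $A$ be antisymmetric. By Haar invariance, the integral $\int e^{yA}Q\exp\{\operatorname{tr}(F^\top e^{yA}Q)\}\,dQ$ does not depend on $y$. Differentiating at zero gives
$$A\bar Q+\mathbb E\{\operatorname{tr}(F^\top AQ)Q\}=0.$$
Take $A=\boldsymbol e_i\boldsymbol e_j^\top-\boldsymbol e_j\boldsymbol e_i^\top$, where the $\boldsymbol e_i$ are the standard basis vectors. Then $\operatorname{tr}(F^\top AQ)=(QF^\top-FQ^\top)_{ji}$. Taking row $i$ of the identity and summing over $i\ne j$ yields row $j$ of
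$$(d-1)\bar Q=F-\mathbb E(QF^\top Q).$$
The bound on $\|\bar Q\|$ follows.

Along the geodesic $y\mapsto Qe^{yA}$, the second derivative of $\operatorname{tr}(F^\top Q)$ at zero is $\operatorname{tr}(F^\top QA^2)$. Its absolute value is at most $\|F\|\operatorname{tr}(A^\top A)$. Hence (F4) applies with $\varkappa=(d-2)/8$. For vectors $\boldsymbol z,\boldsymbol z'$ of norm at most one, the map $Q\mapsto\boldsymbol z^\top Q\boldsymbol z'$ is 1-Lipschitz, so
$$\mathbb E\exp(\beta\boldsymbol z^\top Q\boldsymbol z')\le\exp\{\beta\boldsymbol z^\top\bar Q\boldsymbol z'+4\beta^2/(d-2)\}.$$
Apply this first to $Q'$ given $Q$, and then to $Q$, noting that $\|\bar Q\boldsymbol u'\|\le1$. ∎

*Proof of Theorem 5.1.* Set
$$k=\lfloor\log_2n\rfloor,\quad a=2\rho,\quad\bar N=NnB^4,\quad y=\max(\bar N,k),\quad\ell=\log(e+y).$$
Note that $a^4\le16n$. Let $p=c_1\min(1,k\ell/y)$, where the universal constant $c_1\le1/2$ is chosen below. Let $\boldsymbol u_j=\boldsymbol v_{2^{j-1}}$ for $j\in[k]$. The prior puts mass $1-p$ on $\boldsymbol\mu=0$ and mass $p/k$ on each $\boldsymbol\mu=a\boldsymbol u_j$. These changes have signal-to-noise ratio $2B$, so the prior is supported on $\Theta(B)$.

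*Step 1: reduction to a second moment.* The component of each series along $\boldsymbol 1_n$ is independent noise, and can be absorbed into the randomisation of the learner. Identify $E$ with $\mathbb R^d$. By equivariance, the expected risk is unchanged if the training and test series are replaced by
$$\boldsymbol Z_i=Q\boldsymbol\theta_i+\boldsymbol\xi_i,\qquad\boldsymbol Z=Q\boldsymbol\theta+\boldsymbol\xi,$$
where $Q$ is Haar distributed on $SO(d)$ and independent of everything else.

Condition on $\mathcal F=\sigma\{(\boldsymbol\theta_i,\boldsymbol Z_i):i\in[N]\}$. The posterior density of $Q$ is proportional to $\exp\{\operatorname{tr}(F^\top Q)\}$, where $F=\sum_i\boldsymbol Z_i\boldsymbol\theta_i^\top$. Let $\Lambda$ be the density of $\boldsymbol Z$ given $\mathcal F$ and $Y=1$, with respect to $N_d(0,I_d)$. Its second moment under $N_d(0,I_d)$ is
$$\chi=\frac1{k^2}\sum_{i,j=1}^k\mathbb E\bigl\{\exp(a^2\boldsymbol u_i^\top Q^\top Q'\boldsymbol u_j)\mid\mathcal F\bigr\},$$
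where $Q,Q'$ are independent draws from the posterior.

If the conditional false alarm probability is $\alpha'$, then the conditional power is at most $\sqrt{\alpha'\chi}$, by the Cauchy–Schwarz inequality. Either $\alpha'\ge1/(4\chi)$, or the power is at most $1/2$. The conditional risk is therefore at least
$$\min\{1/(8\chi),\ p/2\}.\tag{14}$$

*Step 2: a deterministic bound.* By Lemma 3.1, $0\le\boldsymbol u_i^\top\boldsymbol u_j\le2^{-|i-j|/2}$. The Gram matrix has row sums below 6, so $\|\sum_j\boldsymbol u_j\boldsymbol u_j^\top\|\le6$. Hence any matrix $W$ with $\|W\|\le\ell/2$ satisfies $\sum_j(\boldsymbol u_i^\top W\boldsymbol u_j)^2\le2\ell^2$ for each $i$. Since $e^z\le e+z^2e^{\ell/2}$ for $z\le\ell/2$,
$$\frac1{k^2}\sum_{i,j}\exp(\boldsymbol u_i^\top W\boldsymbol u_j)\le e+\frac{2\ell^2e^{\ell/2}}k\le C\Bigl(1+\frac y{k\ell}\Bigr).\tag{15}$$
The last step uses $\ell^3e^{\ell/2}\le Ce^\ell\le Cy$.

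*Step 3: bounding the second moment.* We claim that, with probability at least $1/2$,
$$\chi\le C\{1+y/(k\ell)\}.\tag{16}$$
If $a^2\le\ell/2$, this follows from (15) with $W=a^2Q^\top Q'$. Suppose instead that $a^2>\ell/2$.

Let $c_2=10^{-6}$ and $n_0=c_2\ell n/a^4\ge c_2\ell/16$. Let $N_j$ count the training series with $\boldsymbol\theta_i=a\boldsymbol u_j$. Then
$$\mathbb EN_j=Np/k\le c_1\ell/(nB^4)=16c_1n_0/c_2.$$
For a small enough universal $c_1$, the binomial Chernoff bound gives
$$\mathbb P(N_j\ge n_0)\le(16ec_1/c_2)^{n_0}\le e^{-3\ell}.$$
As $k\le e^\ell$ and $\ell\ge1$, we have $\max_jN_j\le n_0$ with probability at least $3/4$.

Let $T$ and $\Xi$ be the matrices with columns $\boldsymbol\theta_i$ and $\boldsymbol\xi_i$, so that $F=QTT^\top+\Xi T^\top$. When $\max_jN_j\le n_0$,
$$\|T\|^2\le6a^2n_0=6c_2\ell n/a^2\le12c_2n\le n.$$
Given $T$, the matrix $\Xi T^\top$ has the law of a $d\times d$ standard Gaussian matrix multiplied on the right by $(TT^\top)^{1/2}$. By (F1) and Markov's inequality, $\|\Xi T^\top\|\le8\sqrt n\|T\|$ with probability at least $3/4$. Thus, with probability at least $1/2$,
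$$\|F\|^2\le81n\|T\|^2\le486c_2n^2\ell/a^2\le972c_2n^2\le(n/32)^2.$$

Since $n\ge4$, we have $d-2\ge n/4$ and $d-1\ge n/2$. On the above event Lemma A.4 applies, and gives
$$a^2\|\bar Q\|^2\le16a^2\|F\|^2/n^2\le\ell/2.$$
Its second conclusion, with $\beta=a^2$ and $a^4\le16n$, gives
$$\chi\le Ck^{-2}\sum_{i,j}\exp(a^2\boldsymbol u_i^\top\bar Q^\top\bar Q\boldsymbol u_j).$$
Now (15) with $W=a^2\bar Q^\top\bar Q$ proves (16).

By (14) and (16), the expected risk is at least $c\min(1,k\ell/y)$. If $\bar N\le k$, this minimum equals one. Otherwise $y=\bar N$, and the result follows from $k\asymp\log n$. ∎

### A.8 The proof of Corollary 5.2

Let $z=\alpha^{-1}\log n$. The assumption $nB^2\le\sqrt n$ gives $\bar N=NnB^4\le N$. Since $\hat h$ does not depend on $\delta$, integrating the tail bound (2) yields
$$\mathbb ER(\hat h)\le C\log(n)\bigl\{e^{-nB^2/20}+\log(e+\bar N)/\bar N\bigr\}.$$
The first term is at most $\alpha/2$ if $C_0$ is large enough. The second is at most $\alpha/2$ once $\bar N\ge C'z\log z$, for a large enough universal $C'$. This proves the upper bound.

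Conversely, suppose that an equivariant learner has expected risk at most $\alpha$ under every prior. Let $c<1$ be the constant in Theorem 5.1, and take $\alpha_0\le c^2$. The theorem gives $\bar N\ge cz\log(e+\bar N)$, and in particular $\bar N\ge cz$. As $z\ge c^{-2}$, it follows that
$$\bar N\ge cz\log(cz)\ge\tfrac c2\,z\log z.$$
Dividing by $nB^4$ completes the proof. ∎
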